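# Conjunctive Clustering Below the Cost of Exhaustive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a bipartite graph contains a biclique that covers a $\rho$ fraction of all point–attribute pairs. Exhaustive sampling finds an $\epsilon$-biclique of comparable size, with a running time whose exponent is quadratic in $\log(1/\rho)$. We show that the exponent can be made subquadratic if the output is allowed to be smaller. For every fixed $\epsilon>0$, a randomized algorithm finds an $\epsilon$-biclique covering an $\exp(-O(\log^{4/3}(1/\rho)))$ fraction of the pairs. Its running time is $\exp(O(\log^{5/3}(1/\rho)))$ times a polynomial in the size of the graph. The same holds for cliques. In particular, given an $N$-vertex graph with a clique of size $N/\exp((\log N)^{3/5})$, one can find a $(1-\epsilon)$-dense subgraph on $N^{1-o(1)}$ vertices in randomized polynomial time.

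**Keywords:** conjunctive clustering, maximum edge biclique, near-cliques, sum of squares

## 1. Introduction

A retailer knows that some sizable group of customers all buy some sizable bundle of products. She wants to find a bundle and a group in which each customer buys nearly the whole bundle. Mishra, Ron, and Swaminathan (2004) formalized this task as conjunctive clustering. The data is a bipartite graph $G=(U,W,E)$, a perfect cluster is a biclique, and the output is an *$\epsilon$-biclique*, in which each point may lack an $\epsilon$ fraction of the attributes.

Their algorithm guesses a *seed*, which is a small sample from the hidden cluster. If the cluster has relative size $\rho$, the seed needs about $\log(1/\rho)$ points, and guessing each point costs a factor of up to $1/\rho$. The running time therefore grows as $\exp(\log^2(1/\rho))$. They asked whether this dependence can be avoided.

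For a cluster of nearly optimal size, the evidence is that it cannot. Braverman et al. (2017) proved an almost matching lower bound for the clique version under the Exponential Time Hypothesis. Their bound holds even for outputs of relative size $\rho^{1+c}$, where $c>0$ is a small constant. This leaves a more basic question. Is the quadratic exponent needed to find *any* large near-cluster, say one whose relative size depends only on $\rho$ and $\epsilon$? We show that it is not.

### 1.1. Our results

Let $0<\epsilon,\rho\le 1/2$, let $L=\ln(1/(\epsilon\rho))$, and let $h$ be an integer with $1\le h\le L^{1/3}$. The following algorithms are randomized and work on worst-case graphs. Their running time is a polynomial in the size of the graph times

$$\exp\left(O\left(\frac{\ln(1/\epsilon)}{\epsilon}\cdot\frac{L^2}{h}\right)\right).\tag{1}$$

*One conjunctive cluster.* If $G$ has a biclique with at least $\rho|U||W|$ edges, we find an $\epsilon$-biclique with at least $(\epsilon\rho)^{O(h)}|U||W|$ edges (Theorem 3).

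*Near-cliques.* If an $N$-vertex graph has a clique on at least $\rho N$ vertices, we find a set of at least $(\epsilon\rho)^{O(h)}N$ vertices, each adjacent to all but an $\epsilon$ fraction of the set (Theorem 2).

*Collections of clusters.* In any bipartite graph, we find $(\epsilon\rho)^{-O(h)}$ $\epsilon$-bicliques that together cover all but at most $\rho|U||W|$ edges of every biclique (Theorem 3).

*Polynomial time.* For fixed $\epsilon$, the choice $h=\lfloor L^{1/3}\rfloor$ compares with exhaustive sampling as follows.

| | Relative size of output | Time, up to $\mathrm{poly}(N)$ | Polynomial when |
|---|---|---|---|
| Exhaustive sampling | $e^{-O(L)}$ | $e^{O(L^2)}$ | $L=O(\log^{1/2}N)$ |
| This paper | $e^{-O(L^{4/3})}$ | $e^{O(L^{5/3})}$ | $L=O(\log^{3/5}N)$ |

Throughout the new polynomial range, the output has relative size $N^{-o(1)}$. We do not obtain polynomial dependence on $1/\rho$, and our algorithms are not sublinear in the number of points.

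### 1.2. The algorithm

It suffices to treat cliques. We maintain a distribution $\mu$ on the vertices, and measure its overlap with the hidden clique $A$ by a potential between $\rho$ and $1$. Guessing a vertex of $A$ and discarding its non-neighbors raises the potential by a factor of about $e^{\epsilon}$. We want a factor of $e^{\Omega(\epsilon h)}$ for roughly the same price.

A sum-of-squares relaxation of degree $O(h)$ supplies a kernel $K(x,y)$, which plays the role of the relative likelihood that $x$ and $y$ both lie in $A$. The kernel nearly vanishes on non-edges, so its 2-norm is at least $e^{\Omega(\epsilon)}$.

Our main step shows that, after a mild reweighting, its $O(h)$-norm is at least $e^{\epsilon h}$, unless one of two other kinds of progress is available. A high power of a row $K(x,\cdot)$ then makes one seed point do the work of $h$. The proof bounds the weighted number of certain grids from below and from above.

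A solution of the relaxation need not resemble $A$. We use online gradient descent to turn progress for every solution into progress for $A$ itself.

### 1.3. Related work

*Near-cliques.* The closest algorithms are those of Mishra, Ron, and Swaminathan (2004), which build on Goldreich, Goldwasser, and Ron (1998), and those of Feige and Seltser (1997) and Barman (2015). They essentially preserve the size of the hidden cluster and take quasi-polynomial time. To our knowledge, no polynomial-time algorithm was known to find near-cliques of size $N^{1-o(1)}$ in arbitrary graphs once $\log(1/\rho)=\omega(\sqrt{\log N})$.

*Exact cliques.* The algorithms of Feige (2004), Chalermsook, Jiamjitrak, and Orgo (2020), and Manurangsi (2026) return exact cliques or balanced bicliques. In our range of $\rho$, they guarantee only polylogarithmic size. Buhai, Kothari, and Steurer (2023) use sum of squares to find cliques in semi-random graphs.

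*Techniques.* Conditioning and reweighting of pseudo-expectations come from Barak, Raghavendra, and Steurer (2011), Barak, Kelner, and Steurer (2014), and Barak, Kothari, and Steurer (2017). Lemma 4 contains the standard convexity proof of the inequality of Sidorenko (1993) for complete bipartite graphs. Lemma 5 is modeled on the sifting arguments of Kelley and Meka (2023) and Kelley, Lovett, and Meka (2024). We also use online gradient descent (Zinkevich, 2003) and multiplicative weights (Littlestone & Warmuth, 1994).

### 1.4. Overview

Section 2 defines the potential. Section 3 describes polynomials, called tests, whose value at the hidden clique certifies progress. Section 4 finds a test with large value at any given solution of the relaxation. Section 5 combines these into an algorithm for small graphs, and Section 6 derives the main results by sampling.

## 2. Preliminaries and problem definitions

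For $W'\subseteq W$, let $\Gamma_\epsilon(W')$ be the set of vertices in $U$ adjacent to at least $(1-\epsilon)|W'|$ members of $W'$. In a general graph $H$, we regard every vertex as adjacent to itself.

**Definition 1.** A pair $(U',W')$ is an *$\epsilon$-biclique* if $U'\subseteq\Gamma_\epsilon(W')$. A vertex set $C$ of $H$ is an *$\epsilon$-clique* if each member has at most $\epsilon|C|$ non-neighbors in $C$.

For a distribution $\mu$ on the vertices of $H$, let $z(v,\mu)$ be the mass of the non-neighbors of $v$, and let $z(\mu)=\mathbb E_{v\sim\mu}z(v,\mu)$.

*Parameters.* Through Section 6.1, we assume that $1/\epsilon$ and $1/\rho$ are integers, $\epsilon\le 1/10$, and $\rho\le\epsilon/2000$. Let $\ell=\ln(1/\rho)$, let $1\le h\le\ell^{1/3}$ be an integer, and set

$$p=32h,\qquad p'=\frac p{p-1},\qquad m=100h,\qquad D=2m,$$

$$\eta=\frac{\epsilon}{100},\qquad\gamma=\frac{\epsilon}{40},\qquad g=\epsilon h,\qquad d=\epsilon h^2,\qquad\kappa=(\eta e^{-g})^m,$$

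$$\Lambda=\rho^{-8},\qquad\Delta=\rho^{-6p},\qquad r=c_0\,\frac{\ell\ln(1/\epsilon)}{\epsilon h}.$$

Here $c_0$ is a sufficiently large absolute constant. Since $\ell\ge h^3$,

$$\Lambda^{1/r}\le e^{g/4},\qquad r\ge4m+4,\qquad\gamma r\ge\frac{c_0}{40}h^2\ln\frac1\epsilon,\qquad dr\ge c_0\ell h.\tag{2}$$

Through Section 5, $H$ has vertex set $V$ of size $n$, and $A$ is a fixed, unknown clique with $|A|\ge\rho n$. We treat elementary operations on reals as exact. The appendix deals with the accuracy of the semidefinite programs.

**Definition 2.** A distribution $\mu$ on $V$ is *flat* if $1/(\Delta n)\le\mu(x)\le\Delta/n$ for all $x$. The *potential* of any distribution $\mu$ is

$$\Phi(\mu)=|A|^{-1/p}\sum_{x\in A}\mu(x)^{1/p'}.$$

Hölder's inequality gives $\Phi\le1$, and the uniform distribution has $\Phi\ge\rho$. All our results will follow from a solution to the next problem.

**Problem 1.** Find a flat distribution $\mu$ with $z(\mu)<\epsilon$.

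For a distribution $\lambda$, let $\lambda^\flat$ be the distribution proportional to $\min\{\lfloor\sqrt\Delta\,n\lambda(x)\rfloor+1,\ \Delta\}$.

**Lemma 1.** *The distribution $\lambda^\flat$ is flat. If $\Phi(\lambda)\ge\rho$, then $\Phi(\lambda^\flat)\ge e^{-\gamma/16}\Phi(\lambda)$.*

**Proof:** The defining weights lie in $[1,\Delta]$, which gives flatness. Divide them by $\sqrt\Delta\,n$. The resulting values sum to at most $1+\Delta^{-1/2}\le1+\rho$. They are at least $\lambda(x)$ except at vertices with $\lambda(x)>\sqrt\Delta/n$.

There are at most $n/\sqrt\Delta$ such vertices. By Hölder's inequality, they contribute at most $(\rho\sqrt\Delta)^{-1/p}\le\rho^2\le\rho\,\Phi(\lambda)$ to $\Phi(\lambda)$. Hence $\Phi(\lambda^\flat)/\Phi(\lambda)\ge(1-\rho)/(1+\rho)\ge e^{-3\rho}\ge e^{-\gamma/16}$. □

## 3. A good move

In this section and the next, fix a flat $\mu$ with $\Phi(\mu)\ge\rho$. Expectations, inner products and norms of functions on $V^t$ are taken with respect to $\mu^t$. Define

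$$f(x)=\frac{1_A(x)}{(|A|\mu(x))^{1/p}\,\Phi(\mu)}.$$

Then $\mathbb Ef=1$ and $0\le f\le(\Delta/\rho)^{1/p}/\rho\le\Lambda$.

A *direction* on $V^t$ is a function $\sigma\ge0$ with $\|\sigma\|_{p'}=1$. Every nonzero $u\ge0$ has a *dual direction* $\sigma=(u/\|u\|_p)^{p-1}$, which satisfies $\langle u,\sigma\rangle=\|u\|_p$. A direction on $V$ defines a new distribution $\mu_\sigma=\sigma^{p'}\mu$, with

$$\Phi(\mu_\sigma)=\langle f,\sigma\rangle\,\Phi(\mu).\tag{3}$$

**Definition 3.** A *move* is a random direction $\sigma$ on $V$ that we can sample without knowing $A$. Its *gain* is $(\mathbb E_\sigma\langle f,\sigma\rangle^r)^{1/r}$.

A direction $\sigma$ on $V^2$ yields two moves. The first returns $\sigma_1(x)=\|\sigma(x,\cdot)\|_{p'}$. The second draws a seed point $x$ with probability proportional to $\sigma_1(x)\mu(x)$, and returns $\sigma(x,\cdot)/\sigma_1(x)$.

**Lemma 2.** *If both moves have gain at most $\beta$, where $\beta\ge1$, then $\langle f\otimes f,\sigma\rangle\le e^{g/4}\beta^2$.*

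**Proof:** Let $\xi(x)=\langle f,\sigma(x,\cdot)\rangle/\sigma_1(x)$ where $\sigma_1(x)>0$. Using Hölder's inequality, $f\le\Lambda$ and $\mathbb E\sigma_1\le1$, we get

$$\langle f\otimes f,\sigma\rangle=\mathbb E[f\sigma_1\xi]\le\mathbb E[f\sigma_1]^{1-1/r}\,\mathbb E[f\sigma_1\xi^r]^{1/r}\le\beta\,(\Lambda\beta^r)^{1/r}.$$

Now apply (2). □

The $r$th power of the gain has degree $r$ in $f$, which is too high for the relaxation we can afford. We bound it from below by polynomials of degree $O(h)$.

Let $F=(F(x))_{x\in V}$ be variables, and write $F(s)=\prod_iF(s_i)$ for a tuple $s$. A *probe* is a polynomial $\langle F\otimes F,\tau\rangle$ with $\tau\ge0$, $\mathbb E\tau=1$ and $\|\tau\|_2\le e^d$.

**Definition 4.** A *test* is a polynomial of degree at most $D$ that has one of the following forms, where $\nu$ is a product of at most $m$ probes.

- *Type 1:* $\dfrac{\nu}{\eta\kappa}\big(\langle F,\sigma\rangle-e^{\gamma/2}\big)$, where $\sigma$ is a direction on $V$.
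- *Type 2:* $\dfrac{\nu}{\eta\kappa}\big(\langle F\otimes F,\sigma\rangle-e^{g/2}\big)$, where $\sigma$ is a direction on $V^2$.
- *Type 3:* $\dfrac{\Lambda^{3m}\nu}{\eta\kappa}\,\mathbb E_s\Big[1_{\mathcal S}(s)F(s)\big(\langle F\otimes F,\sigma_s\rangle-e^{d/2}\big)\Big]$, where $\mathcal S\subseteq V^{2t}$ and each $\sigma_s$ is a direction on $V^2$.

**Lemma 3.** *Every test $T$ yields a move whose gain $\beta_T$ satisfies $\beta_T^{\,r}\ge4e^{\gamma r/8}\,T(f)$.*

**Proof:** We may assume that $T(f)>0$.

*Types 1 and 2.* For each probe in $\nu$, take the two moves of $\tau/\|\tau\|_{p'}$. Add $\sigma$ itself for type 1, or its two moves for type 2. Choose uniformly among these at most $2m+2$ moves. If $\beta$ is their largest gain, then $\beta_T^{\,r}\ge\beta^r/(2m+2)$.

Since $T(f)>0$, we have $\beta>e^{\gamma/2}$. This is immediate for type 1, and for type 2 Lemma 2 gives $\beta>e^{g/8}\ge e^{\gamma/2}$.

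By interpolation, $\|\tau\|_{p'}\le\|\tau\|_1^{1-2/p}\|\tau\|_2^{2/p}\le e^{g/16}$. By Lemma 2, each probe is therefore at most $e^g\beta^2$ at $f$, and so is the last factor of $T$. Using $r\ge4m+4$,

$$T(f)\le(e^{2g}/\eta)^{m+1}\beta^{2m+2}\le(e^{2g}/\eta)^{m+1}e^{-\gamma r/4}\beta^r.$$

Finally, $(8m+8)(e^{2g}/\eta)^{m+1}=\exp(O(h^2\ln(1/\epsilon)))$, which is at most $e^{\gamma r/8}$ by (2).

*Type 3.* Put $\sigma_s\equiv1$ for $s\notin\mathcal S$. Draw $s\sim\mu^{2t}$ and use a random one of the two moves of $\sigma_s$. If $\beta_s$ is the larger of their gains, then $\beta_T^{\,r}\ge\frac12\mathbb E_s\beta_s^r$.

By Lemma 2 and $g\le d$, a tuple $s$ contributes positively to $T(f)$ only if $\beta_s>e^{d/8}$. Also, $\nu(f)f(s)\langle f\otimes f,\sigma_s\rangle\le\Lambda^D$. Markov's inequality gives

$$T(f)\le\frac{\Lambda^{5m}}{\eta\kappa}\cdot2e^{-dr/8}\beta_T^{\,r}.$$

By (2), $8\Lambda^{5m}/(\eta\kappa)=e^{O(\ell h)}\le e^{dr/16}$. The claim follows since $d/16\ge\gamma/8$. □

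## 4. Finding a test

We cannot evaluate a test at $f$. Instead we consider a tractable convex set that contains evaluation at $f$.

**Definition 5.** Let $\tilde{\mathbb E}$ be a linear functional on polynomials in $F$ of degree at most $k$. Write $K(s)=\tilde{\mathbb E}F(s)$, and let $K_t$ be the restriction of $K$ to $V^t$. We call $\tilde{\mathbb E}$ a *pseudo-expectation of degree $k$* if $\tilde{\mathbb E}1=1$ and:

- (P1) $\mathbb E_xK(s,x)=K(s)$ and $0\le K(s,x)\le\Lambda K(s)$ whenever $|s|<k$;
- (P2) $\tilde{\mathbb E}[F(s)Q^2]\ge0$ whenever $|s|+2\deg Q\le k$.

It is a *pseudo-clique* if $k=D$ and, in addition:

- (P3) $\mathbb E_{x,y}[K(x,y)\,1(x,y\text{ are not adjacent})]\le\epsilon/10$.

Evaluation at $f$ is a pseudo-clique. We use two closure properties.

First, suppose $\nu$ has nonnegative coefficients and $\tilde{\mathbb E}\nu>0$. Then $\tilde{\mathbb E}^\nu[Q]=\tilde{\mathbb E}[\nu Q]/\tilde{\mathbb E}\nu$ is a pseudo-expectation of degree $k-\deg\nu$.

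Second, we may apply $\tilde{\mathbb E}$ independently to several copies of $F$. The product functional is nonnegative on squares that have degree at most $k$ in each copy, because a Kronecker product of positive semidefinite matrices is positive semidefinite. It therefore obeys the Cauchy–Schwarz inequality.

### 4.1. Counting grids

Let $\tilde{\mathbb E}$ have degree at least $2q$, and let $Y$ be a set of cells of a $q\times q$ grid. Place an independent pair drawn from $\mu^2$ in each cell of $Y$. Each of the $2q$ *lines*, meaning the rows and columns, then holds a possibly empty tuple of vertices. Define

$$Z(Y)=\mathbb E\prod_{\text{lines}}K(\text{tuple of the line}).$$

**Lemma 4.** *If $q\ge2$ is a power of two, then*

$$\left(\frac{\|K_2\|_2}{\|K_1\|_2}\right)^{4q^2}\le\|K_2\|_{2q}^{2q}\cdot Z([q]^2).$$

**Proof:** Take independent copies $F_1,\dots,F_q,F'_1,\dots,F'_q$ of $F$, and write $\tilde{\mathbb E}$ also for the product functional. Set

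$$J=\mathbb E_x\prod_iF_i(x)\prod_jF'_j(x),\qquad P=\prod_{i,j}\langle F_i,F'_j\rangle.$$

Expanding the squares gives $\tilde{\mathbb E}J^2=\|K_2\|_{2q}^{2q}$ and $\tilde{\mathbb E}P^2=Z([q]^2)$. By Cauchy–Schwarz, it suffices to show that $X=\tilde{\mathbb E}[JP]$ is at least $(\|K_2\|_2/\|K_1\|_2)^{2q^2}$.

Vertices with $K_1(x)=0$ contribute nothing below. For the others, let $\tilde{\mathbb E}^x$ denote reweighting of each copy by $F(x)$, and put $k_x=\tilde{\mathbb E}^xF=K_2(x,\cdot)/K_1(x)$. If $Q$ is linear in each copy, repeated Cauchy–Schwarz gives $\tilde{\mathbb E}^xQ^q\ge(\tilde{\mathbb E}^xQ)^q$. Applying this twice,

$$\tilde{\mathbb E}^xP=\tilde{\mathbb E}^x_{F_1,\dots,F_q}\Big(\tilde{\mathbb E}^x_{F'}\prod_i\langle F_i,F'\rangle\Big)^q\ge\Big(\tilde{\mathbb E}^x_{F'}\langle k_x,F'\rangle^q\Big)^q\ge\|k_x\|_2^{2q^2}.$$

Hence $X\ge\mathbb E_x[K_1(x)^{2q}\|k_x\|_2^{2q^2}]$. Hölder's inequality with exponent $q^2$ now gives

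$$\|K_2\|_2^2=\mathbb E_x\Big[K_1(x)^{2/q}\|k_x\|_2^2\cdot K_1(x)^{2-2/q}\Big]\le X^{1/q^2}\,\|K_1\|_{2q/(q+1)}^{2-2/q}\le X^{1/q^2}\|K_1\|_2^2.$$

The last step uses $\|K_1\|_2\ge1$. □

Thus either $K_1$ has a large norm, $K_2$ has a large high moment, or there are many grids. We next show how to exploit the last case.

For a tuple $s$ with $K(s)>0$, let $\tau_s(x,x')=K(s,x,x')/K(s)$. Call $s$ *wild* if $\|\tau_s\|_2>e^d$. If $s$ is not wild, then $\langle F\otimes F,\tau_s\rangle$ is a probe. The *wild mass at level $t$* is $\mathbb E_{s\sim\mu^{2t}}[K(s)\,1(s\text{ is wild})]$.

**Lemma 5.** *Let $4\le q\le m$ and $a\ge1$. Suppose that the wild mass is at most $\Lambda^{-3m}$ at every level $t<q$, and that $Z([q]^2)>(a^2e^{5\eta})^{q^2}$. Then in expected time $n^{O(h)}\Lambda^{O(q^2)}$ we can find a product $\omega$ of fewer than $q$ probes such that the function $u=\tilde{\mathbb E}[\omega\cdot F\otimes F]$ on $V^2$ satisfies*

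$$\|u\|_2>a\|u\|_1+\eta.\tag{4}$$

**Proof:** Let $B=a^2e^{5\eta}$, and let $Y$ be a minimal set with $Z(Y)>B^{|Y|}$. Then $Y$ is nonempty, and $Z(Y')\le B^{|Y|-1}$ for every proper subset $Y'$. Fix a cell $(i,j)\in Y$, and obtain $Y^0$ from $Y$ by deleting row $i$ and column $j$.

Let $y$ be a filling of the cells of $Y^0$, and let $\psi(y)$ be its product of line values, so that $\mathbb E\psi=Z(Y^0)$. By (P1), fillings with $\psi(y)=0$ contribute nothing to $Z(Y)$, and we discard them.

Each cell $(i,j')\in Y$ with $j'\ne j$ lies in a column that holds some tuple $s$ under $y$. Let $\omega_y$ be the product of the polynomials $\langle F\otimes F,\tau_s\rangle$ over these cells. Define $\omega'_y$ in the same way from the rows of the cells $(i',j)\in Y$ with $i'\ne i$. Put

$$u_y=\tilde{\mathbb E}[\omega_y\cdot F\otimes F],\qquad u'_y=\tilde{\mathbb E}[\omega'_y\cdot F\otimes F].$$

Integrating over the cells of row $i$ and column $j$ gives

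$$Z(Y)=\mathbb E_y\big[\psi(y)\langle u_y,u'_y\rangle\big].\tag{5}$$

The same computation gives

$$\begin{aligned}
\mathbb E[\psi\|u_y\|_1\|u'_y\|_1]&=Z(Y\setminus\{(i,j)\}),\\
\mathbb E[\psi\|u_y\|_1]&=Z(Y\setminus\text{column }j),\\
\mathbb E[\psi\|u'_y\|_1]&=Z(Y\setminus\text{row }i).
\end{aligned}\tag{6}$$

We split the fillings in (5) into three classes.

*Some tuple used in $\omega_y$ or $\omega'_y$ is wild.* Suppose it is the tuple of column $j'$. In the product defining $Z(Y)$, use (P1) to remove the cells of this column from the row factors. This costs a factor of at most $\Lambda^{2q}$. The expectation then factors into a wild mass and $Z(Y\setminus\text{column }j')$. Rows are symmetric, so this class contributes at most

$$2q\Lambda^{2q-3m}B^{|Y|-1}\le\eta B^{|Y|-1}.$$

*No such tuple is wild, and neither $u_y$ nor $u'_y$ satisfies (4).* Here $\langle u_y,u'_y\rangle\le(a\|u_y\|_1+\eta)(a\|u'_y\|_1+\eta)$. By (6), this class contributes at most $(a+\eta)^2B^{|Y|-1}$.

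*All remaining fillings.* For each of these, $\omega_y$ or $\omega'_y$ is a product of the required kind. Since $(a+\eta)^2+2\eta\le B$, this class contributes more than $\eta$. The integrand of (5) is at most $\Lambda^{4q^2}$ by (P1), so the class has probability at least $\eta\Lambda^{-4q^2}$.

The algorithm chooses $Y$, the cell and the filling at random, checks both products, and repeats until it succeeds. Each attempt takes time $n^{O(h)}$ and succeeds with probability $\Lambda^{-O(q^2)}$. □

### 4.2. The search

> **Algorithm Find Test** (input: a pseudo-clique $\tilde{\mathbb E}$)
>
> Set $\nu\leftarrow1$ and repeat the following round. In it, $K$ and $\tau_s$ refer to $\tilde{\mathbb E}^\nu$.
>
> 1. If $\|K_2\|_p>e^g$, output the type 2 test given by $\nu$ and the dual direction of $K_2$.
> 2. If $\|K_1\|_p>e^\gamma$, output the type 1 test given by $\nu$ and the dual direction of $K_1$.
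> 3. Let $I=2\ln\|K_2\|_2$, and let $q$ be the least power of two greater than $4g/I$.
> 4. If the wild mass at some level $t<q$ exceeds $\Lambda^{-3m}$, output the type 3 test given by $\nu$, the wild tuples $s\in V^{2t}$, and the dual directions of the functions $\tau_s$.
> 5. Find $\omega$ by Lemma 5 with $a=e^{0.6I}$, and set $\nu\leftarrow\nu\omega$.

**Lemma 6.** *If $z(\mu)\ge\epsilon$, then Find Test outputs a test $T$ with $\tilde{\mathbb E}T\ge1$, in expected time $n^{O(h)}e^{O(\ell h^2)}$.*

**Proof:** *The degree suffices.* In the first round, (P3) and Cauchy–Schwarz give

$$\|K_2\|_2^2\ge\frac{(1-\epsilon/10)^2}{1-\epsilon}\ge e^{\epsilon/2}.$$

Step 5 replaces $K_2$ by $u/\|u\|_1$, so by (4) it multiplies $I$ by more than $1.2$. Thus $I\ge1.2^{j-1}\epsilon/2$ in round $j$.

If round $j$ passes Step 1, then $I\le2g$, and so

$$4\le q\le8g/I\le16h\cdot1.2^{1-j}.$$

The values of $q$ therefore sum to at most $96h<m$. It follows that there are at most $m$ rounds, that $\tilde{\mathbb E}^\nu$ always has degree at least $2q$, and that the output has degree at most $D$.

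*Step 5 is possible.* Otherwise $Z([q]^2)\le(a^2e^{5\eta})^{q^2}\le e^{1.3Iq^2}$, since $5\eta\le I/10$. Steps 1 and 2 were passed, and we have $2q\le p$ and $4\gamma\le I/5$. Lemma 4 then gives

$$1.8Iq^2\le(2I-4\gamma)q^2\le2qg+1.3Iq^2.$$

This says that $q\le4g/I$, contradicting Step 3.

*The test has large value.* We claim that at the start of round $j$,

$$\tilde{\mathbb E}\nu\cdot\|K_2\|_2\ge(\eta e^{-g})^{j-1}.$$

This holds for $j=1$. If round $j$ passes Step 1, then $\tilde{\mathbb E}\nu\ge e^{-g}(\eta e^{-g})^{j-1}\ge\kappa$. In the next round, the left side equals $\tilde{\mathbb E}\nu\cdot\|u\|_2>\eta\,\tilde{\mathbb E}\nu$, which proves the claim.

Consequently, $\eta\kappa\,\tilde{\mathbb E}T$ is at least $\kappa(1-e^{-g/2})$ in Step 1, at least $\kappa(e^\gamma-e^{\gamma/2})$ in Step 2, and at least $\kappa(e^d-e^{d/2})$ in Step 4. Each of these is at least $\eta\kappa$. The time bound follows from Lemma 5. □

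## 5. Finding a nearly complete distribution

We first pass from pseudo-cliques to the true clique.

**Lemma 7.** *Suppose that $\mu$ is flat, $\Phi(\mu)\ge\rho$ and $z(\mu)\ge\epsilon$. In expected time $n^{O(h)}e^{O(\ell h^2)}$, we can construct a move whose gain satisfies $\beta^r\ge2e^{\gamma r/8}$.*

**Proof:** By (P1), a pseudo-clique is determined by its vector $\mathbf K=(K(s))_{s\in V^D}$. These vectors form a compact convex set $\mathcal K$ containing $\mathbf K^*=f^{\otimes D}$. Each test $T$ has a coefficient vector $\mathbf c_T$ with $\tilde{\mathbb E}T=\mathbf c_T\cdot\mathbf K$.

In the Euclidean norm $|\cdot|$, the diameter of $\mathcal K$ is at most $(\Lambda n)^D$, and $|\mathbf c_T|\le\Lambda^{3m}(1+e^{d/2})/(\eta\kappa)$. Let $R=n^{O(h)}e^{O(\ell h)}$ be an integer bounding both. Set $\alpha=1/(4R^2)$ and $M=16R^4$.

Start from any $\mathbf K^1\in\mathcal K$. For $i=1,\dots,M$, run Find Test on $\mathbf K^i$ to get $T_i$, and let $\mathbf K^{i+1}\in\mathcal K$ be an approximate projection of $\mathbf K^i-\alpha\mathbf c_{T_i}$ onto $\mathcal K$. Exact projection cannot increase the distance to $\mathbf K^*$. By Lemma 9 in the appendix, we can make the approximation accurate enough that

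$$|\mathbf K^{i+1}-\mathbf K^*|^2\le|\mathbf K^i-\mathbf K^*|^2-2\alpha\,(1-T_i(f))+\alpha^2R^2+\alpha/2.$$

Summing over $i$ gives

$$\frac1M\sum_i(1-T_i(f))\le\frac{R^2}{2\alpha M}+\frac{\alpha R^2}2+\frac14=\frac12.$$

Choose $i$ uniformly and use the move of $T_i$. Lemma 3 gives the stated gain. □

> **Algorithm Walk**
>
> Repeat $\lceil5\rho^{-r}\rceil$ times:
>
> 1. Let $\mu$ be uniform on $V$.
> 2. Repeat $\lceil16\ell/\gamma\rceil+1$ times:
>    - (a) If $z(\mu)<\epsilon$, output $\mu$ and halt.
>    - (b) Run the procedure of Lemma 7 for twice its expected time bound. If it produces no move, abandon this walk.
>    - (c) Sample $\sigma$ from the move, and set $\mu\leftarrow(\mu_\sigma)^\flat$.

**Theorem 1.** *With the parameters of Section 2, if $H$ has a clique on at least $\rho n$ vertices, then Walk solves Problem 1 with probability at least $0.99$. Its running time is $n^{O(h)}e^{O(\ell r)}$.*

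**Proof:** The time bound holds because $h^2\le r$. For correctness, we prove the following by induction on $k$. If $\mu$ is flat, $\Phi(\mu)\ge\rho$ and $\Phi(\mu)>e^{-(k+1)\gamma/16}$, then a walk from $\mu$ succeeds within $k$ moves with probability at least $\Phi(\mu)^r$.

There is nothing to prove if $z(\mu)<\epsilon$. Otherwise, with probability at least $1/2$, Step 2(b) returns a move with $\mathbb E\langle f,\sigma\rangle^r\ge2e^{\gamma r/8}$. Call $\sigma$ *good* if $\langle f,\sigma\rangle>e^{\gamma/8}$. Good outcomes contribute at least $e^{\gamma r/8}$ to this expectation. By (3) and Lemma 1, each leads to a flat $\mu'$ with

$$\Phi(\mu')\ge e^{-\gamma/16}\langle f,\sigma\rangle\,\Phi(\mu)>e^{\gamma/16}\Phi(\mu).$$

For $k=0$ this contradicts $\Phi\le1$, so $z(\mu)<\epsilon$ already. For $k>0$, the induction hypothesis applies to $\mu'$, and the success probability is at least

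$$\tfrac12\,e^{-\gamma r/16}\,e^{\gamma r/8}\,\Phi(\mu)^r\ge\Phi(\mu)^r.$$

Each walk therefore succeeds with probability at least $\rho^r$. □

## 6. Conjunctive clustering algorithm

### 6.1. From a sample to the whole graph

To remove the factor $n^{O(h)}$, we run Walk on a sample. Let $H$ now have $N$ vertices, and set $n=\lceil\Delta^3\rceil$ and $k=\lceil\epsilon^{-1}\ln(64\Delta^2/\epsilon)\rceil$.

> **Algorithm Sample and Extend**
>
> 1. Draw independent uniform vertices $v_1,\dots,v_n$. Join $i,j\in[n]$ if $v_i$ and $v_j$ are adjacent, and run Walk on this graph to get $\mu$.
> 2. Draw $S\sim\mu^k$. Let $V_S$ be the set of vertices of $H$ that are non-adjacent to at most $8\epsilon k$ entries of $(v_i)_{i\in S}$. Put $\varphi_0=1_{V_S}$.
> 3. For $t=0,1,\dots$, while the average $\bar\varphi_t$ of $\varphi_t$ over all $N$ vertices is at least $1/(16\Delta^2)$:
>    - (a) Let $\lambda_t$ be the distribution proportional to $\varphi_t$. If $z(\lambda_t)\le200\epsilon$, output it and halt.
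>    - (b) Set $\varphi_{t+1}(v)=\varphi_t(v)\,2^{-z(v,\lambda_t)}$.

**Lemma 8.** *If $H$ has a clique on at least $2\rho N$ vertices, then with probability at least $1/5$ the algorithm outputs a distribution $\lambda$ with $z(\lambda)\le200\epsilon$ and $\max_v\lambda(v)\le16\Delta^2/N$. Its running time is $\mathrm{poly}(N)\,e^{O(\ell r)}$.*

**Proof:** Any output has the stated properties. Since $2^{-z}\le1-z/2$ on $[0,1]$, we have $\bar\varphi_t\le e^{-100\epsilon t}$. This bounds the number of iterations. Also, $n^{O(h)}=e^{O(\ell h^2)}$, which gives the running time.

Call $S\in[n]^k$ *failing* if Step 3 ends without output, at some index $t^*$. For such $S$, let

$$X_S=\{v:\varphi_{t^*}(v)\ge2^{-68\epsilon t^*}\}.$$

The relative size of $X_S$ is at most $\bar\varphi_{t^*}e^{50\epsilon t^*}\le\sqrt{\bar\varphi_{t^*}}<1/(4\Delta)$.

Both $X_S$ and the event that $S$ fails are determined by $(v_i)_{i\in S}$, and $k<n/(8\Delta)$. Apply Hoeffding's inequality to the other sample points. The probability that $S$ fails and at least $n/(2\Delta)$ indices have $v_i\in X_S$ is at most $e^{-\Delta/32}$. Since $n^ke^{-\Delta/32}<0.01$, with probability at least $0.99$,

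$$\mu\{i:v_i\in X_S\}<1/2\quad\text{for every failing }S\text{ and every flat }\mu.\tag{7}$$

The sample has a clique of size at least $\rho n$ with probability at least $0.99$. So with probability at least $0.97$, (7) holds and Walk succeeds. Fix such a sample and its $\mu$.

For a vertex $v$ of $H$, let $\zeta(v)$ be the $\mu$-mass of its sampled non-neighbors. Consider two events over the choice of $S$.

- *We have $\mu\{i:v_i\in V_S\}\ge3/4$.* The expected mass outside $V_S$ is at most $z(\mu)/(8\epsilon)<1/8$, so this event has probability at least $1/2$.
- *At most $4e^{-2\epsilon k}N$ vertices of $V_S$ have $\zeta(v)>16\epsilon$.* By a Chernoff bound, each vertex with $\zeta(v)>16\epsilon$ enters $V_S$ with probability at most $e^{-2\epsilon k}$. So this event has probability at least $3/4$.

Both occur with probability at least $1/4$. Suppose that they do and that $S$ fails. By the choice of $k$, each $\lambda_t$ puts mass at most $\epsilon$ on vertices with $\zeta(v)>16\epsilon$. Hence

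$$\mathbb E_{i\sim\mu}\,z(v_i,\lambda_t)=\mathbb E_{v\sim\lambda_t}\,\zeta(v)\le17\epsilon.$$

By Markov's inequality, the indices with $\sum_{t<t^*}z(v_i,\lambda_t)>68\epsilon t^*$ have mass at most $1/4$. Thus $\mu\{i:v_i\in X_S\}\ge1/2$, contradicting (7). □

### 6.2. Near-cliques, near-bicliques and collections

We now drop the conventions on parameters from Section 2. Let $0<\epsilon,\rho\le1/2$ be arbitrary, let $L=\ln(1/(\epsilon\rho))$, and let $1\le h\le L^{1/3}$ be an integer. Apply Lemma 8 with the parameters

$$\epsilon_0=1/\lceil12800/\epsilon\rceil,\qquad\rho_0=1/\lceil2000/(\epsilon_0\rho)\rceil.$$

Then $L\le\ln(1/\rho_0)=O(L)$. In any $N$-vertex graph with a clique on at least $\rho N$ vertices, we obtain a distribution with

$$z(\lambda)\le\epsilon/64,\qquad\max_v\lambda(v)\le b/N,\qquad\text{where }b=(\epsilon\rho)^{-O(h)}.\tag{8}$$

The time is $\mathrm{poly}(N)$ times (1). Since (8) can be checked, repetition makes the failure probability exponentially small.

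**Theorem 2.** *Let $\epsilon,\rho,h$ be as above. Given an $N$-vertex graph with a clique on at least $\rho N$ vertices, a randomized algorithm finds an $\epsilon$-clique on at least $(\epsilon\rho)^{O(h)}N$ vertices with probability at least $2/3$. Its running time is $\mathrm{poly}(N)$ times (1).*

**Proof:** Draw $M=\lceil N/(16b)\rceil$ independent vertices from a distribution satisfying (8), and let $C$ be the set obtained. In expectation, at most $M/16$ ordered pairs of distinct draws coincide, and at most $\epsilon M^2/64$ are non-adjacent.

With probability at least $1/2$, neither count exceeds four times its bound. Then $|C|\ge M/2$, and $C$ has at most $\epsilon|C|^2/4$ non-adjacent ordered pairs. Delete the vertices with more than $\epsilon|C|/2$ non-neighbors in $C$. At least half of $C$ remains, and it is an $\epsilon$-clique. A constant number of repetitions gives the stated probability. □

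**Theorem 3.** *Let $\epsilon,\rho,h$ be as above, and let $G=(U,W,E)$ be bipartite. Randomized algorithms perform each of the following tasks with probability at least $2/3$, in time $\mathrm{poly}(|U|+|W|)$ times (1).*

1. *If $G$ has a biclique with at least $\rho|U||W|$ edges, find $\hat W\subseteq W$ such that $(\Gamma_\epsilon(\hat W),\hat W)$ has at least $(\epsilon\rho)^{O(h)}|U||W|$ edges.*
2. *Find at most $(\epsilon\rho)^{-O(h)}$ $\epsilon$-bicliques such that every biclique of $G$ has fewer than $\rho|U||W|$ edges outside their union.*

**Proof:** Let $E'\subseteq E$ contain at least $\rho|U||W|$ edges of some biclique. Define a graph $H$ on the vertex set $E'$ by joining $(u,w)$ and $(u',w')$ when $(u,w')$ and $(u',w)$ both belong to $E$. The edges of the biclique that lie in $E'$ form a clique of relative size at least $\rho$. We can therefore find $\lambda$ satisfying (8) with $N=|E'|$.

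Let $\lambda_U$ and $\lambda_W$ be the marginals of $\lambda$. A pair drawn from $\lambda_U\times\lambda_W$ is a non-edge of $G$ with probability at most $\epsilon/64$. Let $\hat W$ consist of the attributes whose non-neighbors have $\lambda_U$-mass at most $\epsilon/16$. Markov's inequality gives $\lambda_W(\hat W)\ge3/4$.

A point drawn from $\lambda_U$ misses, in expectation, at most an $\epsilon/16$ fraction of $\hat W$. So $\lambda_U(\Gamma_\epsilon(\hat W))\ge3/4$. The $\epsilon$-biclique $(\Gamma_\epsilon(\hat W),\hat W)$ therefore has $\lambda$-mass at least $1/2$, and it contains at least

$$|E'|/(2b)\ge\rho|U||W|/(2b)$$

edges of $E'$. Taking $E'=E$ proves the first part.

For the second part, start with $E'=E$. Run the procedure under its time bound, and delete the covered edges from $E'$. Repeat until a run fails to cover $\rho|U||W|/(2b)$ new edges. There are at most $2b/\rho$ successful runs. Amplify each run so that, whenever its premise on $E'$ holds, it fails with probability at most $\rho/(9b)$. With probability at least $2/3$, the premise is then false when we stop. □

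For fixed $\epsilon$ and $h=\lfloor L^{1/3}\rfloor$, the factor (1) is $e^{O(L^{5/3})}$ and the relative size is $e^{-O(L^{4/3})}$. Substituting $\rho=\exp(-(\ln N)^{3/5})$ gives the following.

**Corollary.** *Fix $\epsilon>0$. Given an $N$-vertex graph with a clique on at least $N\exp(-(\ln N)^{3/5})$ vertices, a randomized polynomial-time algorithm finds an $\epsilon$-clique on at least $N\exp(-O((\ln N)^{4/5}))$ vertices. The same relative bounds hold for bicliques and $\epsilon$-bicliques, with $N=|U||W|$ and size measured in edges.*

## 7. Conclusions and future work

The quadratic exponent of exhaustive sampling is not needed to find a large near-cluster. For $h\le L^{1/3}$, raising the relative size of the output to the power $O(h)$ divides the exponent of the running time by $h$.

We do not claim that $5/3$ is the best exponent. The restriction on $h$ reflects two costs: solving a relaxation of degree $O(h)$ on $e^{O(Lh)}$ vertices, and paying for the probes in Lemma 3. If the trade-off extended to $h=\sqrt L$, both exponents would become $3/2$. We also do not know whether time $e^{L^{1+o(1)}}$ and relative size $e^{-L^{1+o(1)}}$ can be achieved together.

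Our proof needs the hidden cluster to be exact. Changing $\mu$ reweights the hidden set, which preserves a clique but may destroy a near-clique. Handling a hidden $\epsilon$-biclique remains open.

## Appendix

**Lemma 9.** *Let $\mu$ be a distribution arising in Walk, with $\Phi(\mu)\ge\rho$. Given a rational vector and $\delta>0$, we can compute a point of $\mathcal K$ within distance $\delta$ of the projection of that vector onto $\mathcal K$. The time is polynomial in $n^D$, $\log\Delta$, $\log(1/\delta)$ and the bit length of the vector.*

**Proof:** The distribution $\mu$ is proportional to integers in $[1,\Delta]$. Work in the affine space of symmetric functions on $V^D$ with mean one, and define lower moments by averaging. Multiplication by $\mathbb E_xF(x)$ does not change the value assigned to a polynomial, so it suffices to impose (P2) for homogeneous $Q$. Thus $\mathcal K$ is defined by $n^{O(D)}$ rational linear and semidefinite constraints, and it has a polynomial-time separation oracle.

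Let $v(x)$, $x\in V$, be independent and uniform on $[1,2]$, and let $\bar v=\sum_x\mu(x)v(x)$. Put

$$K^0(s)=\frac{\mathbb E_v\prod_iv(s_i)}{\mathbb E_v\,\bar v^D},\qquad s\in V^D.$$

These are rational numbers of polynomial bit length. They are the moments of the random function $v/\bar v$ under the law of $v$ reweighted by $\bar v^D$. This function takes values in $[1/2,2]$, and no nonzero homogeneous polynomial vanishes on it almost surely. So $K^0$ satisfies the inequalities of (P1) and (P2) strictly, with slack at least $2^{-\mathrm{poly}(n^D,\log\Delta)}$.

The point $(1-\eta)\mathbf K^*+\eta K^0$ has slack of the same form in all three conditions. Hence $\mathcal K$ contains a ball of that order of radius. The ellipsoid method minimizes a convex quadratic over a bounded convex set with a separation oracle, in time polynomial in the input size and the logarithms of the outer radius, inverse inner radius and inverse error (Grötschel, Lovász, & Schrijver, 1988). Apply it to the squared distance with error $\delta^2$. The feasible point it returns is within $\delta$ of the projection. □
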